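# The Regret of GOLF by Random Thinning: A Short Proof of the Bellman Eluder Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman Eluder (BE) dimension is a standard complexity measure for reinforcement learning with general function approximation. The main theorem about it, due to Jin, Liu and Miryoosefi (2021), bounds the regret of their algorithm GOLF after $k$ episodes by $\mathcal O(H\sqrt{dk\beta})$. Here $H$ is the horizon, $d$ is the BE dimension, and $\beta$ is the confidence parameter. We give a short, self-contained proof of this theorem, with the same algorithm and assumptions, explicit constants, and no extra logarithmic factor. The new step is to freeze a run of the algorithm, resample it, and keep each episode with a small probability. This replaces the usual partition into independent subsequences, and it handles both versions of the BE dimension at once. As a result, one high-probability event suffices, and the only tail bound we invoke is Markov's inequality.

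## 1 Introduction

Reinforcement learning (RL) in a large state space requires extrapolation: a value function that fits the data from earlier policies should, most of the time, also be accurate under the next policy. Jin et al. (2021) quantify this property by the BE dimension. Their main theorem shows that the optimistic algorithm GOLF has $\sqrt K$ regret whenever this dimension is small for either of two distribution families, the roll-in distributions of greedy policies or the point masses.

Their proof has three sources of length.

1. *Concentration.* Freedman's inequality is applied separately for optimism, for the empirical Bellman error, and for the expected Bellman error.
2. *Counting.* Episodes with large error are distributed among disjoint subsequences, the number of dependent subsequences is bounded from both sides, and the errors are sorted and summed.
3. *Case distinction.* The two families are treated separately, and point masses need a further martingale bound to return from visited states to expectations.

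This suggests the following question.

<p align="center"><b>Does the full theorem follow from one concentration bound and one first-moment computation?</b></p>

We show that it does. Our contributions are as follows.

- We prove an Eluder-type inequality by random thinning (Lemma 9). It needs the past error to be small only in expectation. It therefore applies to all *mixtures* of members of a distribution family, and the two families above become instances of one statement.
- We deduce the regret bound $8H\sqrt{dk\beta}$ (Theorem 6), for infinite function classes and for all $k\le K$ simultaneously. The empirical Bellman error bound, the further martingale bound, the case distinction and the partition into subsequences are no longer needed. Appendix A contains the entire proof.

### 1.1 Related works

**Eluder counting arguments.** The partition argument comes from Russo and Van Roy (2013, Proposition 3). Jin et al. (2021, Lemma 41 and Proposition 43) extend it to distributions. Liu et al. (2022) and Wang et al. (2023) give $\ell_1$ versions, and we follow them in integrating over the error threshold instead of sorting. These proofs all count by disjoint subsequences, as does recent work such as Ben Yahmed et al. (2026).

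**Later analyses of GOLF and related algorithms.** Short regret proofs are known in terms of the decoupling coefficient (Dann et al., 2021), the sequential extrapolation coefficient (Xie et al., 2022), and the generalized eluder coefficient (Zhong et al., 2022). There the partition argument reappears when the coefficient is bounded by the BE dimension, and this step loses a logarithmic factor. Wang et al. (2024) and Bakhtiari et al. (2025) analyze GOLF-type algorithms for general losses. They use Eluder dimensions of excess losses under roll-in distributions, and still rely on an Eluder pigeonhole lemma. To our knowledge, no earlier proof of the theorem avoids the partition argument, or obtains the point-mass case from the expected-error bound alone.

**Origins of the ingredients.** Choosing a random subset and discarding its bad elements is the classical deletion method (Alon and Spencer, 2016, Chapter 3), and our count is in the spirit of Clarkson and Shor (1989). In learning theory, Alon et al. (2021) use random subsets of rounds to construct covers. Foster et al. (2020) use samples from a fixed distribution to bound a disagreement coefficient by the Eluder dimension. Our Lemma 10 is the standard exponential-moment bound for least squares; Russo and Van Roy (2013) prove an empirical version. The telescoping identity (5) is Lemma 1 of Jiang et al. (2017). We reprove both. What we claim as new is Lemma 9, its proof, and the resulting shortening of the analysis.

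## 2 Preliminaries

We use the setting of Jin et al. (2021). An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, and a fixed initial state $s_1$. The rewards $r_h(s,a)$ are deterministic and nonnegative, and they sum to at most $1$ along any sequence of state-action pairs. As usual, we take all functions and events to be measurable and all displayed maxima to be attained.

**Value functions and regret.** Let $V_1^\pi(s_1)=\mathbb E_\pi[\sum_{h=1}^H r_h(s_h,a_h)]$ be the value of a policy $\pi$. The Bellman operator is

$$(\mathcal T_h f_{h+1})(s,a)=r_h(s,a)+\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}\max_{a'}f_{h+1}(s',a').$$

The optimal $Q$-function satisfies $Q_h^\star=\mathcal T_hQ^\star_{h+1}$, and the optimal value is $V_1^\star(s_1)=\max_aQ_1^\star(s_1,a)$. If $\pi^t$ is played in episode $t$, then

$$\mathrm{Reg}(k)=\sum_{t=1}^k\big[V_1^\star(s_1)-V_1^{\pi^t}(s_1)\big].$$

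### 2.1 Function approximation

The learner has two classes, $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ and $\mathcal G=\mathcal G_1\times\dots\times\mathcal G_H$. Each factor consists of functions $\mathcal S\times\mathcal A\to[0,1]$. We set $f_{H+1}=0$ for every $f\in\mathcal F\cup\mathcal G$, and write $\pi_f$ for the greedy policy of $f$.

**Assumption 1 (Realizability).** $Q^\star\in\mathcal F$.

**Assumption 2 (Generalized completeness).** $\mathcal T_hf_{h+1}\in\mathcal G_h$ whenever $f\in\mathcal F$ and $h\in[H]$.

**Definition 3 (Covering number).** $\mathcal N_{\mathcal F\cup\mathcal G}(\rho)$ is the least size of a subset of $\mathcal F\cup\mathcal G$ that comes within distance $\rho$ of every element, in the metric $\max_h\|f_h-g_h\|_\infty$.

### 2.2 Bellman Eluder dimension

**Definition 4 (Distributional Eluder dimension).** Let $\Phi$ be a class of functions on $\mathcal X$, and let $\Pi$ be a family of distributions on $\mathcal X$. A sequence $\nu_1,\dots,\nu_n\in\Pi$ is *$\epsilon$-independent* if each $t\in[n]$ has a witness $\phi\in\Phi$ with

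$$\sum_{i<t}(\mathbb E_{\nu_i}\phi)^2\le\epsilon^2\qquad\text{and}\qquad|\mathbb E_{\nu_t}\phi|>\epsilon.$$

The dimension $\dim_{\rm DE}(\Phi,\Pi,\omega)$ is the largest length of a sequence that is $\epsilon$-independent for some $\epsilon\ge\omega$. In particular, it is nonincreasing in $\omega$.

**Definition 5 (BE dimension).** Let $\Phi_h=\{f_h-\mathcal T_hf_{h+1}:f\in\mathcal F\}$ be the class of Bellman residuals at step $h$. For families $\Pi=\{\Pi_h\}_{h\in[H]}$ of distributions on $\mathcal S\times\mathcal A$, put

$$\dim_{\rm BE}(\mathcal F,\Pi,\omega)=\max_{h\in[H]}\dim_{\rm DE}(\Phi_h,\Pi_h,\omega).$$

Two choices of $\Pi$ appear in the theorem.

1. $\mathcal D_{\mathcal F}$ consists, at step $h$, of the laws of $(s_h,a_h)$ under the policies $\pi_f$ with $f\in\mathcal F$.
2. $\mathcal D_\Delta$ consists, at every step, of all point masses on $\mathcal S\times\mathcal A$.

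## 3 Algorithm GOLF

We recall the algorithm of Jin et al. (2021). Let $(s_h^t,a_h^t,r_h^t,s_{h+1}^t)$ be the transition observed at step $h$ of episode $t$. The squared loss over the first $k$ episodes is

$$\mathcal L_h^k(\xi,\zeta)=\sum_{t=1}^k\Big[\xi(s_h^t,a_h^t)-r_h^t-\max_{a'}\zeta(s_{h+1}^t,a')\Big]^2.$$

> **Algorithm 1: GOLF$(\mathcal F,\mathcal G,K,\beta)$.** Set $\mathcal B^0=\mathcal F$. For $k=1,\dots,K$:
>
> 1. Choose $f^k\in\arg\max_{f\in\mathcal B^{k-1}}\max_af_1(s_1,a)$.
> 2. Play $\pi^k=\pi_{f^k}$ for one episode.
> 3. Set $\mathcal B^k=\big\{f\in\mathcal F:\ \mathcal L_h^k(f_h,f_{h+1})\le\inf_{g\in\mathcal G}\mathcal L_h^k(g_h,f_{h+1})+\beta\ \text{ for all }h\in[H]\big\}$.

If $\mathcal B^{k-1}$ is empty, let $f^k$ be any element of $\mathcal F$. This does not occur on the event used in the proof.

### 3.1 Theoretical guarantees

The following is Theorem 15 of Jin et al. (2021), with explicit constants.

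**Theorem 6 (Regret of GOLF).** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1]$ and $K\in\mathbb N$, and let*

$$d=\min_{\Pi\in\{\mathcal D_\Delta,\mathcal D_{\mathcal F}\}}\dim_{\rm BE}\big(\mathcal F,\Pi,1/\sqrt K\big)\ge1.$$

*Run GOLF with $\beta=c\log[\mathcal N_{\mathcal F\cup\mathcal G}(1/K)\cdot KH/\delta]$, for any $c\ge100$. Then, with probability at least $1-\delta$,*

$$\mathrm{Reg}(k)\le8H\sqrt{dk\beta}\qquad\text{for all }k\in[K].$$

**Remark 7 (Dimension zero).** The condition $d\ge1$ is implicit in the original statement, which would otherwise assert zero regret. For example, take $H=1$, one state, and two actions with rewards $(\eta,0)$, where $\eta=1/(2\sqrt K)$. If $\mathcal F=\mathcal G=\{(\eta,0),(0,2\eta)\}$, then $d=0$ but $\mathrm{Reg}(1)=\eta$. When $d=0$, our proof gives $\mathrm{Reg}(k)\le Hk/\sqrt K$ with probability at least $1-\delta$. This is trivial for $K=1$, and follows from (6) for $K\ge2$.

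### 3.2 Key ideas in proving Theorem 6

Write $\phi_h^t=f_h^t-\mathcal T_hf_{h+1}^t$, and let $\mu_h^t$ be the law of $(s_h,a_h)$ under $\pi^t$.

**Step 1: Use one concentration bound twice.** With high probability, the excess squared loss of every function is at least half its expected squared error, minus $\beta$ (Lemma 10). Applied with target $Q^\star$, this gives optimism, and hence

$$\mathrm{Reg}(k)\le\sum_{h=1}^H\sum_{t=1}^k\mathbb E_{\mu_h^t}\phi_h^t\qquad\text{for all }k\in[K].\tag{1}$$

Applied with target $f^t$, it gives

$$\sum_{i<t}\mathbb E_{\mu_h^i}\big[(\phi_h^t)^2\big]\le4\beta\qquad\text{for all }(t,h)\in[K]\times[H].\tag{2}$$

**Step 2: Freeze the run and resample.** The visited state-action pairs are awkward to use, because $\phi_h^t$ was fitted to them. However, (1) and (2) mention only functions and distributions. We may therefore hold these fixed and draw new samples, on which no $\phi_h^t$ depends. The next definition does this for both families together.

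**Definition 8 (Mixture).** A distribution $\mu$ is a *mixture of $\Pi$* if there is a random element $\nu$ of $\Pi$ such that $\mathbb E[\mathbb E_\nu\psi]=\mathbb E_\mu\psi$ for every bounded function $\psi$.

Each $\mu_h^t$ is a mixture of either family. For $\mathcal D_{\mathcal F}$, take $\nu=\mu_h^t$. For $\mathcal D_\Delta$, take the point mass at a sample from $\mu_h^t$.

**Step 3: Thin the episodes.** Keep each episode with probability of order $\epsilon^2/\beta$. This shrinks the past error in (2) to order $\epsilon^2$, which is what Definition 4 requires. So, in expectation, at least half of the kept episodes with error above $\epsilon$ lie in a single $\epsilon$-independent sequence. That sequence has length at most $d$. The precise result is the following inequality, whose statement involves no randomness.

**Lemma 9 (Thinning).** *Let $\Phi$ be a class of functions $\mathcal X\to[-1,1]$, let $\Pi$ be a family of distributions on $\mathcal X$, and let $B\ge1$. Suppose that $\phi_1,\dots,\phi_k\in\Phi$ and mixtures $\mu_1,\dots,\mu_k$ of $\Pi$ satisfy $\sum_{i<t}\mathbb E_{\mu_i}[\phi_t^2]\le B$ for all $t\in[k]$. Then, for every $\omega>0$,*

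$$\sum_{t=1}^k|\mathbb E_{\mu_t}\phi_t|\le k\omega+\frac{4B}{\omega}\dim_{\rm DE}(\Phi,\Pi,\omega).$$

Theorem 6 follows from (1), (2) and Lemma 9 by optimizing $\omega$. The table shows what becomes of each part of the original proof.

| Task | Jin et al. (2021) | This paper |
|---|---|---|
| Optimism and expected past error | Two Freedman bounds (Lemmas 40 and 39(a)) | Lemma 10 |
| Empirical past error | A third Freedman bound (Lemma 39(b)) | Not needed |
| From visited states to expectations | A further martingale bound | Not needed |
| Counting large errors | Disjoint subsequences (Proposition 43) | One random subset |
| The families $\mathcal D_{\mathcal F}$ and $\mathcal D_\Delta$ | Two arguments | One argument |

## 4 Conclusion

The regret bound of GOLF follows from a least-squares inequality, a telescoping sum, and a first-moment count. The proof uses only one property of the distribution family: every greedy roll-in distribution at step $h$ is a mixture of $\Pi_h$. Theorem 6 therefore remains true, with the same proof, when the minimum defining $d$ is taken over all families with this property.

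## References

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! *NeurIPS*, 2025. arXiv:2601.09825.

A. Ben Yahmed, M. Abeille, and C. Calauzènes. On the complexity of preference-based bandits. arXiv:2609.39351, 2026.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

C. Dann, M. Mohri, T. Zhang, and J. Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021. arXiv:2208.10904.

D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

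N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. E. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

C. Jin, Q. Liu, and S. Miryoosefi. Bellman Eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021. arXiv:2102.00815.

Q. Liu, A. Chung, C. Szepesvári, and C. Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022. arXiv:2204.08967.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

K. Wang, N. Kallus, and W. Sun. The central role of the loss function in reinforcement learning. arXiv:2409.12799, 2024.

K. Wang, K. Zhou, R. Wu, N. Kallus, and W. Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. arXiv:2305.15703, 2023.

T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157, 2022.

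H. Zhong, W. Xiong, S. Zheng, L. Wang, Z. Wang, Z. Yang, and T. Zhang. GEC: A unified framework for interactive decision making in MDP, POMDP, and beyond. arXiv:2211.01962, 2022.

## Appendix A: Proofs for GOLF

Let $N=\mathcal N_{\mathcal F\cup\mathcal G}(1/K)$ and $\iota=\log(NKH/\delta)$. We assume that $N$ and the dimensions involved are finite, since otherwise there is nothing to prove.

### A.1 Proof of Theorem 6

We need one fact about the data, which is proved in Appendix A.2.

**Lemma 10 (Least squares).** *Suppose $\beta\ge64\iota+20$. With probability at least $1-\delta$, for all $k\in[K]$, $h\in[H]$ and $f,g\in\mathcal F\cup\mathcal G$,*

$$\frac12\sum_{t=1}^k\mathbb E_{\mu_h^t}\big[(g_h-\mathcal T_hf_{h+1})^2\big]\le\mathcal L_h^k(g_h,f_{h+1})-\mathcal L_h^k(\mathcal T_hf_{h+1},f_{h+1})+\beta.\tag{3}$$

By Assumption 2, Bellman residuals take values in $[-1,1]$, so the BE dimension at scale $1$ is zero. Thus $d\ge1$ forces $K\ge2$. Then $\iota\ge\log2$, and $\beta\ge100\iota\ge64\iota+20$. Fix any run of the algorithm on which (3) holds.

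**Step 1. Deriving (1).** Take $f=Q^\star$ in (3). The left side is nonnegative and $\mathcal T_hQ^\star_{h+1}=Q_h^\star$, so

$$\mathcal L_h^k(Q_h^\star,Q_{h+1}^\star)\le\mathcal L_h^k(g_h,Q_{h+1}^\star)+\beta\qquad\text{for all }k,\ h\text{ and }g\in\mathcal G.\tag{4}$$

Hence $Q^\star$ lies in every $\mathcal B^k$, and the choice of $f^t$ gives $\max_af_1^t(s_1,a)\ge V_1^\star(s_1)$. Since $\pi^t$ is greedy for $f^t$, the residuals telescope:

$$\sum_{h=1}^H\mathbb E_{\mu_h^t}\phi_h^t=\mathbb E_{\pi^t}\sum_{h=1}^H\big[f_h^t(s_h,a_h)-r_h(s_h,a_h)-f_{h+1}^t(s_{h+1},a_{h+1})\big]=\max_af_1^t(s_1,a)-V_1^{\pi^t}(s_1).\tag{5}$$

Summing over $t\le k$ proves (1).

**Step 2. Deriving (2).** For $t=1$ the sum is empty. For $t\ge2$, take $f=g=f^t$ and $k=t-1$ in (3). The difference of losses is at most $\beta$, because $f^t\in\mathcal B^{t-1}$ and $\mathcal T_hf_{h+1}^t\in\mathcal G_h$. The right side of (3) is thus at most $2\beta$, which proves (2).

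**Step 3. Applying Lemma 9.** Let $\Pi$ attain the minimum defining $d$. For each $h$, apply Lemma 9 to $\Phi_h$, $\Pi_h$ and $(\phi_h^t,\mu_h^t)_{t\le k}$, with $B=4\beta$. Together with (1), this gives

$$\mathrm{Reg}(k)\le H\Big(k\omega+\frac{16d\beta}{\omega}\Big)\qquad\text{for all }k\in[K]\text{ and }\omega\ge1/\sqrt K.\tag{6}$$

The choice $\omega=4\sqrt{d\beta/k}\ge1/\sqrt K$ yields $\mathrm{Reg}(k)\le8H\sqrt{dk\beta}$. ∎

### A.2 Proof of Lemma 10

Fix $(k,h,f,g)$. For episode $t$, define three quantities in $[0,2]$:

$$u_t=g_h(s_h^t,a_h^t),\qquad m_t=(\mathcal T_hf_{h+1})(s_h^t,a_h^t),\qquad y_t=r_h^t+\max_{a'}f_{h+1}(s_{h+1}^t,a').$$

Let $\mathbb E_t$ denote expectation given the earlier episodes and $\pi^t$. Put

$$X_t=(u_t-y_t)^2-(m_t-y_t)^2=(u_t-m_t)(u_t+m_t-2y_t),\qquad D_t=\mathbb E_t[(u_t-m_t)^2].$$

In this notation, (3) states that $Z:=\sum_{t\le k}(D_t/2-X_t)$ is at most $\beta$.

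Given also $(s_h^t,a_h^t)$, the mean of $y_t$ is $m_t$, so $\mathbb E_tX_t=D_t$. The two expressions for $X_t$ show that $|X_t|\le4$ and $\mathbb E_tX_t^2\le16D_t$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E_te^{-X_t/32}\le1-\frac{D_t}{32}+\frac{16D_t}{32^2}\le e^{-D_t/64}.$$

As $D_t$ is determined before episode $t$ is played, successive conditioning gives $\mathbb Ee^{Z/32}\le1$.

Now apply Markov's inequality, with a union bound over all $k$ and $h$ and over all $f,g$ in a $(1/K)$-cover of size $N$. With probability at least $1-\delta$, every such tuple has $Z\le32\log(N^2KH/\delta)\le64\iota$.

For arbitrary $f,g$, passing to the nearest cover elements moves each of $u_t,m_t,y_t$ by at most $1/K$, whatever the transition. Each squared difference then moves by at most $8/K$. So $Z$ moves by at most $k(4+8+8)/K\le20$, and $Z\le64\iota+20\le\beta$. ∎

### A.3 Proof of Lemma 9

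Write $n=\dim_{\rm DE}(\Phi,\Pi,\omega)$. Draw independent random elements $\nu_1,\dots,\nu_k$ of $\Pi$ that represent $\mu_1,\dots,\mu_k$ as in Definition 8. Set $e_t=|\mathbb E_{\nu_t}\phi_t|\in[0,1]$.

Fix $\epsilon$ with $\omega\le\epsilon\le1$. Independently of these draws, keep each index of $[k]$ by its own coin toss, with probability $p=\epsilon^2/(2B)\le1/2$. Call $t$ *good* if

$$\text{(a) }t\text{ is kept},\qquad\text{(b) }e_t>\epsilon,\qquad\text{(c) }\sum_{\text{kept }i<t}(\mathbb E_{\nu_i}\phi_t)^2\le\epsilon^2.$$

Every good index is kept. Hence the $\nu_t$ with $t$ good form an $\epsilon$-independent sequence, with witnesses $\phi_t$. So there are always at most $n$ good indices.

The three conditions are independent: (a) depends on coin $t$, (b) on $\nu_t$, and (c) on the coins and draws before $t$. By Jensen's inequality, the sum in (c) has mean at most

$$p\sum_{i<t}\mathbb E_{\mu_i}[\phi_t^2]\le pB=\epsilon^2/2.$$

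By Markov's inequality, (c) holds with probability at least $1/2$. Taking the expected number of good indices gives $\frac p2\sum_t\Pr(e_t>\epsilon)\le n$, that is,

$$\sum_{t=1}^k\Pr(e_t>\epsilon)\le\frac{4Bn}{\epsilon^2}.$$

This also holds for $\epsilon>1$, where the left side vanishes. Integrating over $\epsilon\ge\omega$,

$$\sum_{t=1}^k|\mathbb E_{\mu_t}\phi_t|\le\sum_{t=1}^k\mathbb Ee_t\le k\omega+\int_\omega^\infty\frac{4Bn}{\epsilon^2}\,d\epsilon=k\omega+\frac{4Bn}{\omega}.\qquad∎$$
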